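# A short convergence proof for the gradient methods with ODH step sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Oviedo, Dalmau and Herrera proved that the gradient method with either of their two Barzilai–Borwein-like step sizes converges on every strictly convex quadratic in $\mathbb{R}^n$. We give a short, self-contained proof of their theorem. The gradient is measured in the norm defined by $e^{-pA}$, where $A$ is the Hessian and $p$ is a large constant. In this norm, the inequality $t\le e^t$ yields a contracting two-term recurrence. No induction over the eigenvalues, argument by contradiction or compactness is needed. On the same problems, the proof gives R-linear convergence with any factor strictly between $1-1/\kappa$ and $1$, where $\kappa$ is the condition number of $A$.

**KEYWORDS**

Gradient methods, Barzilai–Borwein step sizes, convex quadratic optimization, Lyapunov function, R-linear convergence.

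## 1. Introduction.

This note concerns the problem

$$\min_{x\in\mathbb{R}^n} f(x)=\frac12 x^\top Ax-x^\top b, \tag{1}$$

with $A$ symmetric positive definite. Its solution is $x^*=A^{-1}b$. We write $0<\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $A$, and we put

$$\kappa=\frac{\lambda_n}{\lambda_1},\qquad c=1-\frac1\kappa .$$

The gradient method of Barzilai and Borwein (BB) [1] may increase both $f$ and the gradient norm, so its convergence does not follow from the usual descent argument. In 1993, Raydan [2] proved convergence for (1) by showing that the eigencomponents of the error tend to zero one after another. This scheme was extended to longer delays by Friedlander et al. [3]. It was strengthened to R-linear convergence by Dai and Liao [4], and Dai [5] turned it into a general criterion. Dai, Huang and Liu [6] applied that criterion to convex combinations of the two BB steps. Azmi and Kunisch [7] treated the BB steps in Hilbert spaces.

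The simplest earlier argument that we know is due to Li and Sun [8]. It gives the factor $c$ for the first BB step, by an induction on the eigenvalue index with a minimal-counterexample argument inside each inductive step. Li and Huang [9] obtained such componentwise bounds for a broad class of steps. More recently, Yang and Yuan found the sharp factor $(\kappa-1)/(\kappa+1)$ for each BB rule by ergodic methods [10]. They also constructed a Lyapunov function [11]. It involves only the two extreme eigencomponents, and convergence is deduced from it by an induction over subsets of the spectrum and a compactness argument. Their proof in [12] takes Raydan's theorem as an input.

In [13], Oviedo, Dalmau and Herrera introduced two step sizes, ODH1 and ODH2. Their main result (Theorem 5.5 in the preprint version) says that, with either step size, the gradient method for (1) reaches $x^*$ or converges to it. Their proof follows Raydan's induction, with separate estimates for the two step sizes.

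We prove this theorem for both step sizes and all eigencomponents at once. Given $\varepsilon>0$, we choose $p$ so that $V_k=\nabla f(x_k)^\top e^{-pA}\nabla f(x_k)$ satisfies

$$V_{k+1}\le c^2V_k+\varepsilon^2V_{k-1},\qquad k\ge2,$$

and convergence follows by taking $\varepsilon$ small. The contribution is this proof, which we have not seen in the literature. R-linear convergence itself is not new, since it can also be deduced from [6] and Proposition 3.1 below. We use no result from the papers cited above.

Section 2 recalls the BB steps, and Section 3 places the ODH steps between them. Section 4 contains the proof and an extension to the adaptive variants of [13]. Section 5 concludes.

## 2. The Gradient Method with Barzilai–Borwein Steps.

Let $g_k=\nabla f(x_k)=A(x_k-x^*)$. As in [13], the number $\alpha_k>0$ is the reciprocal of the step length, so that

$$x_{k+1}=x_k-\frac1{\alpha_k}g_k,\qquad g_{k+1}=\Big(I-\frac1{\alpha_k}A\Big)g_k. \tag{2}$$

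Fix $k\ge1$ with $g_{k-1}\neq0$, and abbreviate

$$s=x_k-x_{k-1}=-\frac{g_{k-1}}{\alpha_{k-1}},\qquad y=g_k-g_{k-1}=As.$$

Then $s^\top s$, $s^\top y$ and $y^\top y$ are positive. The BB steps are

$$\alpha_k^{BB1}=\frac{s^\top y}{s^\top s}=\frac{g_{k-1}^\top Ag_{k-1}}{g_{k-1}^\top g_{k-1}},\qquad \alpha_k^{BB2}=\frac{y^\top y}{s^\top y}. \tag{3}$$

They are the Rayleigh quotients of $A$ at $s$ and at $A^{1/2}s$. Together with the Cauchy–Schwarz inequality $(s^\top y)^2\le(s^\top s)(y^\top y)$, this gives

$$\lambda_1\le\alpha_k^{BB1}\le\alpha_k^{BB2}\le\lambda_n. \tag{4}$$

## 3. The ODH Step Sizes.

For a parameter $\theta>0$, the step sizes of [13] are

$$\alpha_k^{ODH1}=\frac{\theta\,\dfrac{y^\top y}{s^\top y}+s^\top y}{\theta+s^\top s},\qquad \alpha_k^{ODH2}=\frac{\theta+y^\top y}{\theta\,\dfrac{s^\top s}{s^\top y}+s^\top y}. \tag{5}$$

This is formula (12) of that paper with $D_{k-1}=yy^\top/s^\top y$ and $H_{k-1}=ss^\top/s^\top y$, the matrices for which its convergence theorem is stated. We allow any first step, and we allow the choice between the two formulas to change from one iteration to the next.

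> **Algorithm 1** (gradient method with ODH steps)
>
> **Require:** $x_0\in\mathbb{R}^n$, $\alpha_0>0$, $\theta>0$.
>
> For $k=0,1,2,\dots$:
> 1. If $g_k=0$, stop.
> 2. If $k\ge1$, let $\alpha_k$ be either of the two numbers in (5).
> 3. Compute $x_{k+1}$ and $g_{k+1}$ from (2).

It is remarked in [13] that the ODH steps are weighted combinations of the BB steps. We need only the following form of this observation.

**Proposition 3.1.** *In the iteration* (2), *let $k\ge1$ and $g_{k-1}\ne0$, and let $\alpha$ be either of the numbers in* (5). *Then*

$$\lambda_1\le\alpha\le\lambda_n\qquad\text{and}\qquad g_{k-1}^\top(A-\alpha I)\,g_{k-1}\le0. \tag{6}$$

**Proof.** For positive numbers, $(u+u')/(v+v')$ lies between $u/v$ and $u'/v'$. In each formula of (5), these two ratios are $\alpha_k^{BB1}$ and $\alpha_k^{BB2}$, in some order. By (4), we have $\lambda_1\le\alpha_k^{BB1}\le\alpha\le\lambda_n$. By (3), the inequality $\alpha_k^{BB1}\le\alpha$ is the second part of (6). □

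## 4. Convergence Analysis.

Let $d_1^k,\dots,d_n^k$ be the coordinates of $g_k$ in an orthonormal basis of eigenvectors of $A$. By (2),

$$d_i^{k+1}=\Big(1-\frac{\lambda_i}{\alpha_k}\Big)d_i^k. \tag{7}$$

For $p>0$, define

$$V_k=g_k^\top e^{-pA}g_k=\sum_{i=1}^n e^{-p\lambda_i}(d_i^k)^2 .$$

We also use the function $\varphi(z)=1+ze^z$. The inequality $t\le e^t$, at $t=-z$ and at $t=z$ respectively, shows that

$$\varphi(z)\ge0\ \text{ for all } z,\qquad \varphi(z)\ge z^2\ \text{ for } z\ge0. \tag{8}$$

**Lemma 4.1.** *Suppose that Algorithm 1 does not stop. Let $\varepsilon>0$ and $p=\kappa/(\varepsilon\lambda_1)$. Then*

$$V_{k+1}\le c^2V_k+\varepsilon^2V_{k-1}\qquad\text{for all }k\ge2. \tag{9}$$

**Proof.** Fix $k\ge2$ and put $z_i=p(\lambda_i-\alpha_k)$. By (6), both $\alpha_k$ and $\alpha_{k-1}$ lie in $[\lambda_1,\lambda_n]$.

If $z_i\le0$, then $0\le1-\lambda_i/\alpha_k\le c$. If $z_i>0$, then $(1-\lambda_i/\alpha_k)^2=z_i^2/(p\alpha_k)^2\le z_i^2/(p\lambda_1)^2$. In both cases, (8) gives

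$$\Big(1-\frac{\lambda_i}{\alpha_k}\Big)^2\le c^2+\frac{\varphi(z_i)}{(p\lambda_1)^2}. \tag{10}$$

Since $0<\lambda_i/\alpha_{k-1}\le\kappa$, we also have $|d_i^k|\le\kappa|d_i^{k-1}|$ by (7). Multiplying (10) by $(d_i^k)^2$ and using $\varphi\ge0$, we obtain

$$(d_i^{k+1})^2\le c^2(d_i^k)^2+\varepsilon^2\varphi(z_i)\,(d_i^{k-1})^2. \tag{11}$$

Now multiply (11) by $e^{-p\lambda_i}$ and sum over $i$. Because

$$e^{-p\lambda_i}\varphi(z_i)=e^{-p\lambda_i}+p\,e^{-p\alpha_k}(\lambda_i-\alpha_k), \tag{12}$$

the result is

$$V_{k+1}\le c^2V_k+\varepsilon^2V_{k-1}+\varepsilon^2p\,e^{-p\alpha_k}\;g_{k-1}^\top(A-\alpha_kI)\,g_{k-1}.$$

The last term is nonpositive by (6). □

The first assertion below is the theorem of Oviedo, Dalmau and Herrera.

**Theorem 4.2.** *Let $f$ be the strictly convex quadratic* (1), *and let $\{x_k\}$ be generated by Algorithm 1 with any $x_0\in\mathbb{R}^n$, $\alpha_0>0$ and $\theta>0$. Then either $x_j=x^*$ for some finite $j$, or $x_k\to x^*$.*

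*Moreover, if the algorithm does not stop, then for every $r\in(c,1)$ there is a constant $C$, depending only on $\kappa$ and $r$, such that $\|g_k\|_2\le Cr^k\|g_1\|_2$ for all $k\ge2$.*

**Proof.** If the algorithm stops at step $j$, then $x_j=x^*$. Otherwise, take $r\in(c,1)$ and apply Lemma 4.1 with $\varepsilon=r^2-c^2$. Since $\varepsilon\le r^2$, for $k\ge2$ we get

$$V_{k+1}+\varepsilon V_k\le r^2V_k+\varepsilon^2V_{k-1}\le r^2\,(V_k+\varepsilon V_{k-1}).$$

Therefore

$$e^{-p\lambda_n}\|g_k\|_2^2\le V_k\le r^{2(k-2)}(V_2+\varepsilon V_1).$$

Hence $g_k\to0$, and $x_k-x^*=A^{-1}g_k\to0$. The claim about $C$ follows from $p\lambda_n=\kappa^2/\varepsilon$ and $V_2+\varepsilon V_1\le(\kappa^2+1)\|g_1\|_2^2$. □

**Remark 1.** The weight has a simple explanation. A component can grow at step $k$ only if its eigenvalue exceeds $2\alpha_k$. By (6), such a component of $g_{k-1}$ is controlled by the components with eigenvalues below $\alpha_k$. This mechanism goes back to Raydan [2]. The two cases before (10), and the crude bound on the growth in one step, appear in Li and Sun [8]. In those proofs the control is passed up the spectrum, one eigenvalue at a time.

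Here the lower eigenvalues receive so much more weight that all the growth together costs at most $\varepsilon^2V_{k-1}$, and the identity (12) replaces the induction. The device is analogous to the classical diagonal scaling that makes the off-diagonal part of a triangular matrix small.

**Remark 2.** We have not tried to optimize the estimate. The constant $C$ does not depend on $n$, $\theta$ or the gaps between the eigenvalues, but it is very large for ill-conditioned problems and blows up as $r\downarrow c$. For the steps that they treat, [8, 9] reach the factor $c$ itself, and [10] obtains a smaller one.

### 4.1. The Adaptive Variants.

Two further rules are proposed in [13], and the convergence theorem there does not cover them. Fix $\tau\in(0,1)$ and an integer $m\ge0$. For $k\ge1$, both rules take $\alpha_k=\alpha_k^{ODH2}$ unless $\alpha_k^{ODH1}\le\tau\alpha_k^{ODH2}$. In that case AODH takes $\alpha_k=\alpha_k^{ODH1}$, while AODHmin1 takes

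$$\alpha_k=\min\{\alpha_j^{ODH1}:\ \max(1,k-m)\le j\le k\}.$$

The rule AODH is an instance of Algorithm 1, so Theorem 4.2 applies to it. For AODHmin1 only the delay changes.

**Proposition 4.3.** *Apply* (2) *to problem* (1) *with $\alpha_0>0$ and $\alpha_k\in[\lambda_1,\lambda_n]$ for all $k\ge1$. Let $M\ge1$ be an integer, and suppose that for each $k>M$ there is $\nu=\nu(k)\in\{k-M,\dots,k\}$ with*

$$g_\nu^\top(A-\alpha_kI)\,g_\nu\le0.$$

*Then $\|g_k\|_2=O(r^k)$ for every $r\in(c,1)$. In particular, AODHmin1 either reaches $x^*$ or converges to it R-linearly.*

**Proof.** Define $\varepsilon>0$ by $\varepsilon^2=(r^2-c^2)r^{2M}$, and let $p=\kappa^M/(\varepsilon\lambda_1)$. Let $k>M$. Relations (10) and (12) hold for every $p>0$. Since $\nu\ge1$, (7) gives $|d_i^k|\le\kappa^M|d_i^\nu|$, so (11) holds with $d_i^\nu$ in place of $d_i^{k-1}$. The same summation as before gives

$$V_{k+1}\le c^2V_k+\varepsilon^2V_\nu .$$

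Put $U_k=V_k/r^{2k}$. As $r^{2(M+\nu-k)}\le1$, we obtain

$$U_{k+1}\le\frac{c^2}{r^2}\,U_k+\Big(1-\frac{c^2}{r^2}\Big)U_\nu\le\max(U_k,U_\nu).$$

Thus $\{U_k\}$ is bounded, and $\|g_k\|_2^2\le e^{p\lambda_n}V_k=O(r^{2k})$.

For AODHmin1, each $\alpha_k$ with $k\ge1$ is an ODH step computed at some iteration $j$ with $\max(1,k-m)\le j\le k$. If no gradient vanishes, Proposition 3.1 gives the hypotheses with $M=m+1$ and $\nu=j-1$. □

## 5. Conclusions.

On a strictly convex quadratic, the convergence of the ODH methods rests on two facts: $\alpha_k$ lies in $[\lambda_1,\lambda_n]$, and it is at least the Rayleigh quotient of the previous gradient. After weighting by $e^{-pA}$, these facts make the positive definite quadratic form $V_k+\varepsilon V_{k-1}$ in $(g_k,g_{k-1})$ contract at every step $k\ge2$. This proves the theorem of [13] with a single summation. By (3) and (4), both BB steps satisfy (6), so the same lines also prove the theorem of Raydan [2] and the R-linear convergence on quadratics established by Dai and Liao [4].
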